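\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\mathbf{k}}

\title{Near-Minimax Causal Discovery in Point Process Networks with Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precisely recorded event times carry information on the causal interactions in a network, but most nodes are usually hidden. The error bound of Wang and Shojaie for the coefficients of a partially observed Hawkes process tends to zero only if the confounding does. We remove this restriction for the coefficients between distinct nodes of an excitatory network with smooth kernels. Suppose that $p$ nodes, each with at most $s$ observed parents, are recorded for time $T$. Let $\eps=\sqrt{\log p/T}$, and let $\bm b$ be the confounding bias of regression. For exponential and other analytic kernels, and under a non-degeneracy condition that is void in the absence of self-excitation, our estimator has $\ell_1$ error of order at most
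\[
\min\big\{s\eps+\sqrt s\,\|\bm b\|_2,\ s\,\eps^{1/2}\log(1/\eps)\big\},
\]
for any number of hidden nodes. A lower bound shows that, for bounded $s$, this rate is minimax at every level of confounding, up to the factor $\log(1/\eps)$. We also recover the directed graph from a recording of length proportional to $\log p$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two neurons that tend to fire together may excite each other, or they may share input from neurons that were not recorded. Since an experiment reaches only a small part of a neural circuit, any causal analysis of spike trains must separate these two explanations. The same difficulty arises with event data from finance and epidemiology.

The Hawkes process \citep{HawkesA} is a standard model for such data. When all of its components are observed, sparse networks can be estimated by penalized regression \citep{Hansen}, at rates within logarithmic factors of $T^{-1/2}$ \citep{Kreiss}. For sparse and weakly coupled networks, \citet{Link} show that the recording time needed to recover the graph is logarithmic in the number of nodes.

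\citet{WS} allow an unknown number of hidden nodes. They adapt the trim regression of \citet{Cevid} and bound its $\ell_1$ error by a term of order $sT^{-2/5}$ plus a confounding term. This gives consistency if the confounding vanishes fast enough. If the confounding is fixed, as with one hidden neuron driving two observed ones, the bound does not tend to zero.

Recent work treats confounding that does not vanish. \citet{Jin} identify latent structure under conditions on the paths of the graph. \citet{Jung} show that a common signal can reproduce the second-order statistics of mutual excitation, and they obtain generic local identification from third-order cumulants for two or three streams. Closest to our work, \citet{MS} compare the orders in which two or three nearly simultaneous events occur. For a bounded-degree network with $n$ nodes, possibly non-stationary and partly hidden, they recover the undirected graph in time $\log^{100}n$, provided that self- and cross-excitation weights are separated. They leave the estimation of the weights from longer event sequences to future work.

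In this paper, we extend the contrasts of \citet{MS} to all orders and show how to invert them. This gives estimates of the directed weights whose error bounds have no confounding term. Combining them with a regression estimator strengthens Theorem~1 of \citet{WS} for excitatory networks with smooth kernels. We then prove a nearly matching lower bound. For bounded in-degree and exponential kernels, the best possible error grows linearly with the confounding until it reaches about $(\log p/T)^{1/4}$, and then stops growing.

\section{Hawkes Processes with Hidden Components}\label{sec:model}

\subsection{The Linear Hawkes Process}

Let $N_1,\dots,N_{p+q}$ be counting processes on $[0,T]$ with intensities
\begin{equation}\label{eq:model}
\lambda_i(t)=\mu_i+\sum_{j=1}^{p+q}\beta_{ij}x_j(t),\qquad x_j(t)=\int_0^{t-}\kappa_j(t-u)\,dN_j(u).
\end{equation}
The connectivity coefficient $\beta_{ij}$ measures the direct effect of node $j$ on node $i$. We write $\omega_{ij}=\beta_{ij}\kappa_j$ and $\Omega_{ij}=\int_0^\infty\omega_{ij}$. Population quantities, such as the mean rates $\Lambda_i=\E\lambda_i(t)$, always refer to the stationary version of \eqref{eq:model}. Our upper bounds also hold when that version is the one recorded.

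\subsection{Confounding by Hidden Nodes}

Only $N_1,\dots,N_p$ are observed, with $p\ge2$, and $q$ is unknown. Put $\bm x=(x_1,\dots,x_p)^\top$ and $\bm z=(x_{p+1},\dots,x_{p+q})^\top$. For $i\le p$ we split the coefficients as
\[
\lambda_i(t)=\mu_i+\bm x^\top(t)\bm\beta_i+\bm z^\top(t)\bm\delta_i ,
\]
and we let $s^*=\max_{i\le p}\|\bm\beta_i\|_0$. With $Q=\Cov(\bm x(t))$ and $\bm g_i=\Cov(\bm x(t),\lambda_i(t))$,
\begin{equation}\label{eq:b}
\bm g_i=Q(\bm\beta_i+\bm b_i),\qquad \bm b_i=Q^{-1}\Cov\big(\bm x(t),\bm z^\top(t)\bm\delta_i\big).
\end{equation}
Thus regression on the observed nodes targets $\bm\beta_i+\bm b_i$, where $\bm b_i$ is the confounding vector of \citet{WS}. The hidden nodes may interact with each other and receive input from the observed ones.

\section{Estimating Causal Effects from the Order of Events}\label{sec:est}

Fix an error probability $\alpha\le1/2$ and let
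\[
\eps=\sqrt{\log(p/\alpha)/T}.
\]
The model constants $L,\rho,m,\Delta_0$ are introduced in Section~\ref{sec:theory}. The tuning constants $C_0,\dots,C_3$ and $h_0$ depend only on them and are fixed in the proofs.

\subsection{Order contrasts}

For a word $\bk=k_0\cdots k_n$ of observed nodes, let $\psi_\bk(u)$ be the stationary moment density of events of types $k_0,\dots,k_n$ at times $t_0<\dots<t_n$. It is a function of the gaps $u_l=t_l-t_{l-1}$. Write $\psi_\bk(0+)$ for its limit as all gaps shrink to zero. For $i\ne j$, the \emph{order contrast} of degree $n\ge1$ is
\begin{equation}\label{eq:D}
D_n^{ij}=\sum_{r=0}^n(-1)^r\binom nr\psi_{i^rji^{n-r}}(0+),
\end{equation}
where $i^r$ stands for $r$ copies of $i$. It compares the positions that one event of $j$ can take among $n$ events of $i$.

\begin{Proposition}\label{prop}
Under Assumptions~\ref{a1} and \ref{a2} below, with $\pi_n=\prod_{l=0}^{n-1}(\beta_{ij}+l\beta_{ii})$,
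\begin{equation}\label{eq:Dformula}
D_n^{ij}=\pi_n\Lambda_j-n\beta_{ji}\pi_{n-1}\Lambda_i .
\end{equation}
\end{Proposition}

The cases $n=1,2$ are the stationary forms of equations (5) and (6) of \citet{MS}. All nodes other than $i$ and $j$ enter \eqref{eq:Dformula} only through two mean rates, which can be estimated. To solve for the coefficients, put
\begin{equation}\label{eq:ABUV}
A=\beta_{ij}\Lambda_j,\qquad B=\beta_{ji}\Lambda_i,\qquad U=\beta_{ii}\Lambda_j,\qquad V=\beta_{jj}\Lambda_i .
\end{equation}
By \eqref{eq:Dformula} and the binomial series,
\begin{equation}\label{eq:gf}
1+\sum_{n\ge1}\Lambda_j^{n-1}D_n^{ij}\frac{y^n}{n!}=(1-By)(1-Uy)^{-A/U}=\exp\Big\{\sum_{n\ge1}(AU^{n-1}-B^n)\frac{y^n}{n}\Big\},
\end{equation}
where the power is read as $e^{Ay}$ if $U=0$. Hence $AU^{n-1}-B^n$ is a fixed polynomial in $\Lambda_j,D_1^{ij},\dots,D_n^{ij}$. For example, if $\beta_{ii}=0$, then $(\beta_{ji}\Lambda_i)^2=(D_1^{ij})^2-\Lambda_jD_2^{ij}$.

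\subsection{The contrast estimator}

We estimate integrals $\Psi_\bk(f)=\int_{(0,\infty)^n}f\psi_\bk$ by a median of means \citep[see][]{Devroye}. Let $J=\lceil C_0\log(p/\alpha)\rceil$ and $\ell=\lfloor T/(3J)\rfloor$. For $a=1,\dots,J$, define
\[
Z_a=\frac1\ell\sum f(t_1-t_0,\dots,t_n-t_{n-1}).
\]
The sum runs over events $t_0<\dots<t_n$ of types $k_0,\dots,k_n$, not necessarily consecutive, with $(3a-2)\ell\le t_0<(3a-1)\ell$ and $t_n-t_0\le\ell$. Let $\widehat\Psi_\bk(f)$ be a median of $Z_1,\dots,Z_J$. The case $n=0$, $f=1$ gives $\widehat\Lambda_k$.

To evaluate a density at zero, let $W_d(y)=\sum_{l<d}(2l+1)P_l(1-2y)\mathbf 1(0\le y\le1)$, where $P_l$ is the Legendre polynomial of degree $l$. Take $f_n(u)=\prod_{l=1}^nh^{-1}W_d(u_l/h)$. The degree $d$, the bandwidth $h$ and the resulting accuracy $\eta_n$ depend on the smoothness $m$ of the kernels:
\begin{equation}\label{eq:eta}
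\begin{array}{llll}
m<\infty:& d=m,& h=\eps^{2/(2m+n)},& \eta_n=\eps^{2m/(2m+n)};\\[2pt]
m=\infty:& d=\lceil\log(1/\eps)\rceil,& h=h_0,& \eta_n=\eps\log^n(1/\eps).
\end{array}
\end{equation}
Replacing $\psi_\bk(0+)$ by $\widehat\Psi_\bk(f_n)$ in \eqref{eq:D} gives $\widehat D_n^{ij}$.

For a pair $i\ne j$, consider candidates $\beta'_{ij},\beta'_{ji},\beta'_{ii},\beta'_{jj}\in[0,L]$ and $\Lambda_i',\Lambda_j'\in[1/L,L/(1-\rho)]$. Call a candidate \emph{feasible} if its rates are within $C_1\eps$ of $\widehat\Lambda_i,\widehat\Lambda_j$, and its contrasts, computed from \eqref{eq:Dformula}, are within $C_1\eta_n$ of $\widehat D_n^{ij},\widehat D_n^{ji}$ for $n=1,\dots,4$. The \emph{contrast estimator} is
\[
\bar\beta_{ij}=\text{the smallest feasible value of }\beta'_{ij},
\]
or zero if no candidate is feasible. It uses only $N_i$ and $N_j$, and it requires neither the kernels nor the sparsity to be known.

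\subsection{Combining contrasts with regression}

Regression is more accurate when the confounding is weak. For this step we assume, as \citet{WS} do, that the observed kernels are known. We also take an integer $s$ with $\max(s^*,1)\le s\le p$. With $f_{jk}(u)=\int_0^\infty\kappa_j(u+v)\kappa_k(v)\,dv$,
\begin{align*}
Q_{jk}&=\mathbf 1(j=k)\Lambda_jf_{jj}(0)+\Psi_{jk}(f_{jk})+\Psi_{kj}(f_{kj})-\Lambda_j\Lambda_k\|\kappa_j\|_1\|\kappa_k\|_1,\\
g_{ij}&=\Psi_{ji}(\kappa_j)-\Lambda_i\Lambda_j\|\kappa_j\|_1 .
\end{align*}
Substituting the estimates above gives $\widehat Q$ and $\widehat{\bm g}_i$. Let $\|\bm v\|_{(s)}$ be the Euclidean norm of the $s$ entries of $\bm v$ that are largest in absolute value. Our regression estimator is a variant of the Dantzig selector \citep{CT}:
\begin{equation}\label{eq:reg}
\widetilde{\bm\beta}_i\in\arg\min_{\|\bm v\|_1\le L}\Big\{\|\bm v\|_1+C_2\sqrt s\,\|\widehat{\bm g}_i-\widehat Q\bm v\|_{(s)}\Big\}.
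\end{equation}
Set $r_T=C_3s\eta_2^{1/2}$. The \emph{combined estimator} $\widehat{\bm\beta}_i$ equals $\widetilde{\bm\beta}_i$ if $\sum_{j\ne i}|\widetilde\beta_{ij}-\bar\beta_{ij}|\le2r_T$. Otherwise it keeps $\widetilde\beta_{ii}$ and uses $\bar\beta_{ij}$ for all $j\ne i$.

\section{Theoretical Properties}\label{sec:theory}

We now bound the errors of these estimators and show that little improvement is possible. The proofs are in Appendix~\ref{sec:proofs}. Fix $L\ge2$, $\rho\in(0,1)$ and $m\in\{1,2,\dots,\infty\}$.

\begin{Assumption}\label{a1}
The coefficients and kernels are nonnegative. For every $i\le p+q$, we have $1/L\le\mu_i\le L$, $\sum_j\beta_{ij}\le L$ and $\sum_j\Omega_{ij}\le\rho$.
\end{Assumption}

This ensures that a stationary version exists, with $1/L\le\Lambda_i\le L/(1-\rho)$. \citet{WS} allow negative coefficients, which we do not. They also bound the column sums of $\Omega$ and the intensities, and we need neither condition. In an excitatory linear network, bounded intensities would exclude all edges, because arbitrarily large bursts have positive probability.

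\begin{Assumption}\label{a2}
Every kernel is $m$ times continuously differentiable on $[0,\infty)$, with $|\kappa_j^{(r)}(t)|\le L^{r+1}r!\,e^{-t/L}$ for all integers $0\le r\le m$. For observed nodes, $\kappa_j(0)=1$.
\end{Assumption}

This is stronger than the boundedness and integrability assumed by \citet{WS}. Their leading example, $\kappa_j(t)=e^{-t}$, satisfies it with $m=\infty$.

\begin{Assumption}\label{a3}
The spectral norm of $\Omega$ is at most $\rho$.
\end{Assumption}

This is their Assumption~1, and our upper bounds use it only for regression. Next, in the notation \eqref{eq:ABUV}, define
\[
\Delta_{ij}=|U-B|+|V-A|,\qquad \Gamma_{ij}=\Delta_{ij}+|A-B| .
\]
We have $\Delta_{ij}=0$ exactly when each event of $i$ or $j$ causes equal jumps in $\lambda_i/\Lambda_i$ and $\lambda_j/\Lambda_j$. We have $\Gamma_{ij}=0$ exactly when $A=B=U=V$.

\begin{Assumption}\label{a4}
There is $\Delta_0>0$ such that $\Delta_{ij}\ge\Delta_0$ for all observed pairs $i\ne j$ with $\beta_{ij}\beta_{ji}\beta_{ii}\beta_{jj}>0$.
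\end{Assumption}

Assumption~\ref{a4} is void if the observed nodes have no self-excitation, or if they have no reciprocal edges. Below, $C$ and $c$ are positive constants that depend only on $L,\rho,m$, and on $\Delta_0$ in statements that involve it. In particular, they do not depend on $p$, $q$ or $s$.

\begin{Theorem}\label{t1}
Suppose Assumptions~\ref{a1} and \ref{a2} hold and $T\ge C\log(p/\alpha)$. With probability at least $1-\alpha$, for all observed $i\ne j$, we have $0\le\bar\beta_{ij}\le\beta_{ij}$ and
\begin{enumerate}
\item[(a)] $\beta_{ij}-\bar\beta_{ij}\le C\eta_1$ if $\beta_{ji}=0$;
\item[(b)] $\beta_{ij}-\bar\beta_{ij}\le C\eta_2^{1/2}$ if $\beta_{ii}\beta_{jj}=0$;
\item[(c)] $\beta_{ij}-\bar\beta_{ij}\le C\eta_4/\Delta_{ij}^3$ if $\Delta_{ij}>0$;
\item[(d)] $\beta_{ij}-\bar\beta_{ij}\le C(\eta_4/\Gamma_{ij}^3)^{1/4}$ if $\Gamma_{ij}>0$.
\end{enumerate}
\end{Theorem}

Absent edges are thus estimated to be exactly zero, and every edge between distinct nodes is estimated consistently unless $A=B=U=V$. Our main result concerns the $\ell_1$ error.

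\begin{Theorem}\label{t2}
Suppose Assumptions~\ref{a1}--\ref{a4} hold and $T\ge C\log(p/\alpha)$. With probability at least $1-\alpha$, both
\begin{align}
\|\widehat{\bm\beta}_i-\bm\beta_i\|_1&\le C\big(s\eps+\sqrt s\,\|\bm b_i\|_2\big),\label{eq:main1}\\
\sum_{j\ne i}|\widehat\beta_{ij}-\beta_{ij}|&\le Cs\,\eta_2^{1/2}\label{eq:main2}
\end{align}
hold for all $i\le p$. If $m=\infty$, the right side of \eqref{eq:main2} is $Cs\,\eps^{1/2}\log(1/\eps)$. The estimator $\widetilde{\bm\beta}_i$ satisfies \eqref{eq:main1} without Assumption~\ref{a4}.
\end{Theorem}

For the trim transformation, and with the eigenvalue bounds of their Lemma~2, Theorem~1 of \citet{WS} gives an error of order
\begin{equation}\label{eq:WS}
s^*T^{-2/5}+T^{2/5}\|\bm b_i\|_2^2,
\end{equation}
provided that $\log p\vee\sqrt{s^*}=o(T^{1/5})$. At their confidence level $\eps=O(T^{-2/5})$, and \eqref{eq:WS} is always at least $2\sqrt{s^*}\|\bm b_i\|_2$. So \eqref{eq:main1}, with $s=s^*$, implies a bound of order \eqref{eq:WS}, and it allows $\log p$ to be proportional to $T$. The larger gain is \eqref{eq:main2}, which does not involve $\bm b_i$. For fixed sparsity and fixed $\bm b_i\ne0$, it tends to zero while \eqref{eq:WS} diverges. If the reciprocal pairs are well separated, the confounding costs only logarithmic factors.

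\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{t1}, let $m=\infty$ and suppose $\Delta_{ij}\ge\Delta_0$ for all observed $i\ne j$ with $\beta_{ij}\beta_{ji}>0$. With probability at least $1-\alpha$,
\[
\max_{i\le p}\sum_{j\ne i}|\bar\beta_{ij}-\beta_{ij}|\le Cs^*\eps\log^4(1/\eps).
\]
\end{Corollary}

We turn to edge selection. Among observed pairs with $i\ne j$, let $S=\{(i,j):\beta_{ij}>0\}$ and $\widehat S=\{(i,j):\bar\beta_{ij}>0\}$, and put $\beta_{\min}=\min_S\beta_{ij}$.

\begin{Theorem}\label{t3}
In the setting of Theorem~\ref{t1}, $\mathbb P(\widehat S\subseteq S)\ge1-\alpha$. Moreover, $\mathbb P(\widehat S=S)\ge1-\alpha$ in each of the following cases:
\begin{enumerate}
\item[(i)] Assumption~\ref{a4} holds and $\beta_{\min}>C\eta_2^{1/2}$;
\item[(ii)] for some $\Gamma_0\in(0,1]$, every reciprocally connected observed pair has $\Gamma_{ij}\ge\Gamma_0$, and $\beta_{\min}>C(\eta_4/\Gamma_0^3)^{1/4}$.
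\end{enumerate}
\end{Theorem}

Since $\Gamma_{ij}\ge|U-A|\ge|\beta_{ii}-\beta_{ij}|/L$, the separation condition of \citet{MS} implies the one in (ii). In our time-homogeneous model, their time $\log^{100}(p+q)$ can therefore be replaced by $O(\log p)$, with the directions of the edges recovered and no bound on the degrees. For $m=\infty$, the condition on $\beta_{\min}$ in (i) holds once
\[
T\ge C\beta_{\min}^{-4}\log^4(e+1/\beta_{\min})\log(p/\alpha).
\]

Our last result shows that the fourth power here, and the square root in \eqref{eq:main2}, cannot be avoided. For $b\in[0,\infty]$, let $\mathcal M(b)$ be the class of networks with $p$ observed nodes and any $q$ that satisfy Assumptions~\ref{a1} and \ref{a3}, have all kernels equal to $e^{-t}$, have no self-excitation, and satisfy $s^*\le1$ and $\max_i\|\bm b_i\|_2\le b$. These networks satisfy all four assumptions with $m=\infty$.

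\begin{Theorem}\label{t4}
Let $\alpha\le1/100$ and $T\ge C\log(p/\alpha)$. Every estimator $\check\beta$ satisfies
\[
\sup_{\mathcal M(b)}\mathbb P\Big(\max_{i\ne j}|\check\beta_{ij}-\beta_{ij}|\ge c\big\{\eps+\min(b,\eps^{1/2})\big\}\Big)>\alpha .
\]
Moreover, every estimator of $S$ errs with probability greater than $\alpha$ on some network in $\mathcal M(\infty)$ whose edges between observed nodes all have weight at least $c\,\eps^{1/2}$.
\end{Theorem}

For bounded $s$ and $m=\infty$, Theorems~\ref{t2} and \ref{t4} show that the minimax error of the off-diagonal coefficients has order $\eps+b$ when $b\le\eps^{1/2}$. For every larger $b$, it lies between $c\,\eps^{1/2}$ and $C\eps^{1/2}\log(1/\eps)$.

\section{Discussion}\label{sec:disc}

Hidden nodes do not prevent consistent estimation of the interactions between observed nodes, but in the worst case they slow the rate from $(\log p/T)^{1/2}$ to about $(\log p/T)^{1/4}$. The hard case is a weak reciprocal connection, which resembles common input from many hidden nodes. The second-order resemblance between excitation and common input goes back to \citet{HawkesA}; see also \citet{Jung}. Theorem~\ref{t4} limits what statistics of all orders can add.

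Several questions remain open. The diagonal coefficients, and pairs with $A=B=U=V>0$, are covered only by the regression bound. We have not determined the exact logarithmic factor, the optimal dependence on a growing $s$, or the optimal rate for finite $m$. The method needs exact event times and an immediate linear response, so it does not cover transmission delays or inhibition through a nonlinear link. Finally, our results are theoretical, and practical use would require data-driven tuning constants.

\appendix

\section{Additional Details on Moment Densities}\label{sec:moments}

Assumptions~\ref{a1} and \ref{a2} are in force throughout this appendix. We use the cluster representation of \citet{HO}. Immigrants of type $k$ arrive as a Poisson process of rate $\mu_k$. Each event of type $k$ at time $t$ independently has a Poisson process of children of type $l$, with intensity $\omega_{lk}(\cdot-t)$. Immigration on $\mathbb R$ gives the stationary process, and immigration on $[0,\infty)$ gives \eqref{eq:model}.

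We also use the Mecke formula and its multivariate form \citep[Chapter~4]{LP}. For a Poisson process $\Pi$ with mean measure $\nu$ and $F\ge0$, it states that $\E\sum_{y\in\Pi}F(y,\Pi)=\int\E F(y,\Pi\cup\{y\})\,\nu(dy)$. The norm $\|\cdot\|$ of a matrix is its largest absolute row sum.

\begin{Lemma}\label{lem:R}
Let $R=\sum_{l\ge1}\omega^{*l}$. Then $R(0)=\omega(0)$, and there is a constant $\sigma>0$ such that $\|R^{(r)}(t)\|\le C^{r+1}r!\,e^{-\sigma t}$ for $t\ge0$ and all integers $0\le r\le m$.
\end{Lemma}

\begin{proof}
We have $\|\omega^{(r)}(t)\|\le L^{r+2}r!\,e^{-t/L}$. Hence there is $\sigma\le1/(2L)$, depending only on $L$ and $\rho$, with $\|\int e^{\sigma t}\omega(t)\,dt\|\le\rho':=(1+\rho)/2$. It follows that $e^{\sigma t}\|\omega^{*l}(t)\|\le L^2(\rho')^{l-1}$. So the series converges uniformly, which settles $r=0$. Differentiating $R=\omega+\omega*R$ gives
\[
R^{(r)}=\omega^{(r)}+\omega^{(r)}*R+\sum_{l<r}\omega^{(l)}(0)R^{(r-1-l)} .
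\]
Thus $a_r=\sup_te^{\sigma t}\|R^{(r)}(t)\|/r!$ satisfies $a_r\le L^{r+2}(1+2La_0)+\sum_{l<r}L^{l+2}a_{r-1-l}$. By induction, $a_r\le K^{r+1}$ with $K=L^2(3+2La_0)$.
\end{proof}

\begin{Lemma}\label{lem:psi}
Let $\bk=k_0\cdots k_n$ be a word of observed nodes. The following hold, with constants that may also depend on $n$.
\begin{enumerate}
\item[(i)] $\psi_\bk\le C$. Moreover, $\psi_\bk(u)$ differs from the product of the densities of $k_0\cdots k_{l-1}$ and $k_l\cdots k_n$ by at most $Ce^{-\sigma u_l/2}$.
\item[(ii)] For each integer $1\le d\le m$, there is a polynomial $P$ of degree less than $d$ with $P(0)=\psi_\bk(0+)$ and $|\psi_\bk(u)-P(u)|\le C(C\|u\|_\infty)^d$ on $(0,1]^n$.
\item[(iii)] There is a linear functional $\mathcal L$ on polynomials in $y_1,\dots,y_p$, the same for all words, such that $\mathcal L(y_k)=\Lambda_k$ and
\[
\psi_\bk(0+)=\mathcal L\Big\{\prod_{l=0}^n\Big(y_{k_l}+\sum_{r<l}\beta_{k_lk_r}\Big)\Big\}.
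\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We use the tree expansion of \citet{JHR} in the following form. Label $n+1$ distinct events by $0,\dots,n$. Together with their ancestors they form a finite forest. By the Mecke formula, applied one generation at a time, the density of such a genealogy is the product of $\mu$ over its roots and of $\omega$ over its edges. Now delete every unlabelled vertex that has exactly one child. Summing over the deleted chains replaces $\omega$ by $R$, and $\mu$ by $\Lambda=\mu+\int R\mu$. Therefore
\begin{equation}\label{eq:forest}
\psi_\bk=\sum_F\sum_{(k_v)}\int\prod_{v\text{ root}}\Lambda_{k_v}\prod_{v\to v'}R_{k_{v'}k_v}(t_{v'}-t_v)\prod_{v\text{ unlabelled}}dt_v .
\end{equation}
Here $F$ ranges over the finitely many rooted forests that contain the labelled vertices and in which each unlabelled vertex has at least two children. The inner sum is over the types of the unlabelled vertices, and $R(t)=0$ for $t<0$.

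To bound the inner sum, select one outgoing edge at each unlabelled vertex. Bound the factors of all other edges by their matrix norms, and each $\Lambda_k$ by $C$. Then sum over the types, ancestors first. Each sum is a row sum, so the result is at most
\begin{equation}\label{eq:types}
C\prod_{v\to v'}\|R(t_{v'}-t_v)\|\le Ce^{-\sigma\mathcal T},
\end{equation}
where $\mathcal T$ is the total length of the edges. The same argument applies when the factors are replaced by absolute values of their derivatives.

(i) Each unlabelled time is within $\mathcal T$ of a labelled time, so $e^{-\sigma\mathcal T/2}$ has a bounded integral. This gives $\psi_\bk\le C$. Forests in which no tree meets both groups of labels sum to the product of the two densities. All other forests have $\mathcal T\ge u_l$.

(ii) Put $t_0=0$ and split \eqref{eq:forest} according to the time order of all vertices. No unlabelled vertex comes after $t_n$. For one that lies between $t_{l-1}$ and $t_l$, substitute $t_v=t_{l-1}+\theta_vu_l$ with $\theta_v\in(0,1)$. Leave the negative times unchanged. The domain of integration no longer depends on $u$, and the Jacobian is a monomial in $u$. Each edge length is an affine function of $u$, nonnegative on $[0,1]^n$, with slopes in $[0,1]$.

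Differentiate $r\le m$ times in a direction of sup norm at most one. Leibniz's rule, Lemma~\ref{lem:R} and the argument for \eqref{eq:types} bound the resulting integrand by
\[
C^{r+1}r!\exp\{-\sigma\max_v(-t_v)_+\},
\]
which is integrable. So $\psi_\bk$ extends to a $C^m$ function on $[0,1]^n$, and these directional derivatives are at most $C^{r+1}r!$. Taylor's theorem gives the claim.

(iii) At $u=0$, the Jacobian vanishes unless all unlabelled vertices precede $t_0$. In the remaining terms, labelled vertices have only labelled children, and an edge $r\to l$ between them contributes $R_{k_lk_r}(0)=\beta_{k_lk_r}$. Let $I$ be the set of labels without a labelled parent. Each $l\notin I$ may have any $r<l$ as its parent, which gives the factor $\sum_{r<l}\beta_{k_lk_r}$. Removing these vertices leaves a forest on $I$ whose labelled vertices are childless and lie at time zero. The total weight of such forests depends only on the multiset $\{k_l:l\in I\}$, and we define $\mathcal L(\prod_{l\in I}y_{k_l})$ to be this weight, with $\mathcal L(1)=1$. For a single label of type $k$ the weight is $\Lambda_k$. Summing over $I$ proves the formula.
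\end{proof}

The \emph{age} of an event is the time since the immigrant of its cluster. The next lemma applies the usual branching recursion for exponential moments \citep[cf.][]{Hansen}, summed over types to remove the dependence on the dimension.

\begin{Lemma}\label{lem:exp}
Fix a set $I$ of at most two nodes and an interval of length $D$. Let $Y$ count the events of $I$ in this interval, and let $Y_\ell$ count those of age greater than $\ell$. There is a constant $\vartheta>0$ such that
\[
\log\E e^{\vartheta Y}\le CD,\qquad \log\E e^{\vartheta Y_\ell}\le CDe^{-\sigma\ell/2}.
\]
\end{Lemma}

\begin{proof}
It suffices to treat the stationary process. Let $H$ count the events of $I$ in one cluster, and let $H_\ell$ count those of age greater than $\ell$. Write $\E_k$ when the immigrant has type $k$. Let $\phi_k^{(g)}$ be the value of $\log\E_ke^{3\vartheta H}$ when only the first $g$ generations are counted. Then $\phi^{(0)}=0$ and
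\[
\phi_k^{(g+1)}=3\vartheta\mathbf 1(k\in I)+\sum_l\Omega_{lk}\big(e^{\phi_l^{(g)}}-1\big).
\]
Summing over $k$ gives $\|\phi^{(g+1)}\|_1\le6\vartheta+\rho(e^{\|\phi^{(g)}\|_1}-1)$. Choose $y_0,\vartheta>0$ with $6\vartheta+\rho(e^{y_0}-1)\le y_0$. Then $\|\phi^{(g)}\|_1\le y_0$ for all $g$, and hence
\[
\vartheta\sum_k\E_k(He^{2\vartheta H})\le\sum_k\E_k(e^{3\vartheta H}-1)\le C.
\]
By Lemma~\ref{lem:R}, $\sum_k\E_kH_\ell=\sum_{i\in I}\int_\ell^\infty\sum_kR_{ik}\le Ce^{-\sigma\ell}$.

The contribution of a cluster to $Y_\ell$ is at most $H$, and its integral over the arrival time is $DH_\ell$. The exponential formula for Poisson processes and the inequality $e^y-1\le ye^y$ thus give
\[
\log\E e^{\vartheta Y_\ell}\le\vartheta LD\sum_k\E_k(H_\ell e^{\vartheta H})\le CDe^{-\sigma\ell/2},
\]
where the last step is Cauchy--Schwarz. The bound for $Y$ follows with $H$ in place of $H_\ell$.
\end{proof}

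For a function $f$ on $(0,\infty)^n$, let $f^{[r]}=f\,\mathbf 1(r-1<\|u\|_1\le r)$ and $\|f\|_*=\sum_{r\ge1}r^3\|f^{[r]}\|_2$. For $n=0$ we take $f=f^{[1]}=1$.

\begin{Lemma}\label{lem:mom}
Let $\bk=k_0\cdots k_n$ involve at most two observed nodes, with $n\le4$. If $\ell\ge C$, then
\[
\mathbb P\big(|\widehat\Psi_\bk(f)-\Psi_\bk(f)|>C\|f\|_*\ell^{-1/2}\big)\le2e^{-cJ}.
\]
\end{Lemma}

\begin{proof}
First consider the stationary process. Let $X_v$ be the sum of $f^{[r]}$ over tuples with $t_0\in[v,v+1)$, and let $Y$ count the events of the nodes of $\bk$ in $[v,v+r+1]$. By Cauchy--Schwarz, $X_v^2\le Y^{n+1}\sum(f^{[r]})^2$. Expand $Y^{n+1}$ and group the terms according to which events coincide. In expectation, each term integrates $(f^{[r]})^2$ against a bounded moment density, with at most $n+1$ further variables that range over an interval of length $r+1$. Hence $\E X_v^2\le Cr^{n+1}\|f^{[r]}\|_2^2$.

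If $|v-v'|>r+1$, Lemma~\ref{lem:psi}(i) gives
\[
|\Cov(X_v,X_{v'})|\le C\|f^{[r]}\|_1^2e^{-\sigma(|v-v'|-r-1)/2},
\]
and $\|f^{[r]}\|_1^2\le r^n\|f^{[r]}\|_2^2$. So an average of $\ell$ consecutive $X_v$ has variance at most $Cr^6\|f^{[r]}\|_2^2/\ell$. Summing over $r\le\ell$, the stationary block statistic has standard deviation at most $C\|f\|_*\ell^{-1/2}$. Its bias is at most $C\sum_{r>\ell}\|f^{[r]}\|_1\le C\|f\|_*/\ell$. Call a value \emph{bad} if it is farther than $C\|f\|_*\ell^{-1/2}$ from $\Psi_\bk(f)$. By Chebyshev's inequality, we can choose this $C$ so that the stationary statistic is bad with probability at most $1/16$.

Let $Z_a^*$ be the block statistic computed from the clusters that start in $[(3a-3)\ell,3a\ell)$. These variables are independent. Both $Z_a$ and its stationary counterpart equal $Z_a^*$, unless the window $[(3a-2)\ell,3a\ell)$ contains an event of a node of $\bk$ with age greater than $\ell$. By Lemma~\ref{lem:exp}, this has probability at most $1/16$ for large $\ell$. So $Z_a^*$ is bad with probability at most $1/8$. By Hoeffding's inequality, the probability that at least $J/4$ of the $Z_a^*$ are bad is at most $e^{-J/32}$.

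Lemma~\ref{lem:exp} with $D=3J\ell$ shows that at least $J/4$ windows contain such an event with probability at most
\[
\exp(-\vartheta J/4+CJ\ell e^{-\sigma\ell/2})\le e^{-\vartheta J/8}.
\]
Outside these two events, fewer than half of the $Z_a$ are bad, so their median is not bad.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\noindent\textbf{Proof of Proposition~\ref{prop}.}
On polynomials in $y=(y_i,y_j)$, define $(\mathsf A_kf)(y)=y_kf(y+v_k)$ for $k\in\{i,j\}$, where $v_k=(\beta_{ik},\beta_{jk})$. Lemma~\ref{lem:psi}(iii) says that $\psi_\bk(0+)=\mathcal L(\mathsf A_{k_0}\cdots\mathsf A_{k_n}1)$. Therefore $D_n^{ij}=\mathcal L(\mathsf C_n1)$ for the iterated commutators
\[
\mathsf C_0=\mathsf A_j,\qquad \mathsf C_{n+1}=\mathsf C_n\mathsf A_i-\mathsf A_i\mathsf C_n .
\]
Suppose that $(\mathsf C_nf)(y)=F_n(y)f(y+v_j+nv_i)$ for a linear form $F_n$. This holds for $n=0$ with $F_0=y_j$. It then holds for $n+1$ with
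\[
F_{n+1}(y)=F_n(y)(y_i+\beta_{ij}+n\beta_{ii})-y_iF_n(y+v_i)=(\beta_{ij}+n\beta_{ii})F_n(y)-F_n(v_i)y_i ,
\]
which is again linear. We claim that $F_n=\pi_ny_j-n\beta_{ji}\pi_{n-1}y_i$ for $n\ge1$. This is immediate for $n=1$. If it holds for $n$, the coefficient of $y_j$ in $F_{n+1}$ is $\pi_{n+1}$, and that of $y_i$ is
\[
-n\beta_{ji}\pi_{n-1}\{\beta_{ij}+(n-1)\beta_{ii}\}-\beta_{ji}\pi_n=-(n+1)\beta_{ji}\pi_n .
\]
Applying $\mathcal L$ to $F_n$ gives \eqref{eq:Dformula}.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t1}.}
The estimators use $O(p^2)$ statistics $\widehat\Psi_\bk(f)$. Choose $C_0$ so that the failure probabilities in Lemma~\ref{lem:mom} sum to at most $\alpha$. The condition on $T$ ensures that $\ell\ge c\eps^{-2}$ is large and that $\eps\le\eta_1\le\dots\le\eta_4\le1$. So, on an event $\mathcal G$ of probability at least $1-\alpha$, each statistic has error at most $C\|f\|_*\eps$. We work on $\mathcal G$.

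By orthogonality of the Legendre polynomials, $\int W_dP=P(0)$ for polynomials $P$ of degree less than $d$, and $\|W_d\|_1\le\|W_d\|_2=d$. With Lemma~\ref{lem:psi}(ii), this gives
\[
|\widehat\Psi_\bk(f_n)-\psi_\bk(0+)|\le Cd^n\{(Ch)^d+h^{-n/2}\eps\}\le C\eta_n ,
\]
where $h_0\le1$ is chosen so that $Ch_0\le1/e$. For large enough $C_1$, the true parameters are therefore feasible. This proves $0\le\bar\beta_{ij}\le\beta_{ij}$.

Let primes denote a feasible candidate that attains the minimum. Its rates are within $2C_1\eps$ of the true ones, and its contrasts of degree $n$ are within $2C_1\eta_n$. By \eqref{eq:gf}, its value of $AU^{n-1}-B^n$ is within $C\eta_n$ of the true value for $n\le4$. Hence every polynomial $P$ of degree $n-1\le3$ with bounded coefficients satisfies
\begin{equation}\label{eq:test}
|AP(U)-BP(B)-A'P(U')+B'P(B')|\le C\eta_n .
\end{equation}
The same holds with $(B,A,V)$ in place of $(A,B,U)$. We will choose polynomials that vanish at some of the four points, as in moment comparisons for finite mixtures \citep{WY}.

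We have $\beta_{ij}-\bar\beta_{ij}\le L(A-A')_++C\eps$, and each of the four rates in the theorem is at least $c\eta_1$. So we may assume that $A-A'$ exceeds a large multiple of $\eta_1$. Taking $P=1$ in \eqref{eq:test} then shows that $A-A'$ and $t:=B-B'$ are positive and within a factor two of each other. It is enough to bound either of them, so we may exchange the roles of $i$ and $j$. Note that $t\le B$ and $t\le2A$.

(a) If $B=0$, the inequality $0<t\le B$ is impossible, so nothing remains to be proved.

(b) By symmetry, let $U=0$. Taking $P(y)=y$ gives $t^2\le B^2-B'^2+A'U'\le C\eta_2$.

(c) Put $g=U-B$ and $g'=U'-B$. By symmetry, it suffices to show that $t|g|^3\le C\eta_4$. Taking $P(y)=(y-U)(y-U')(y-B')$ gives
\begin{equation}\label{eq:cubic}
Bt|gg'|\le C\eta_4 .
\end{equation}
We distinguish three cases.
\begin{itemize}
\item Suppose $|g'|\le|g|/2$. Taking $P(y)=(y-B)(y-U')$ gives $Ag(g-g')+B't(t+g')\le C\eta_3$. Since $A\ge t/2$, we obtain $tg^2/4\le Bt|g'|+C\eta_3$. Multiply by $|g|$ and use \eqref{eq:cubic}.
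\item Suppose $|g'|>|g|/2$ and $U\le4B$. Then $|g|\le3B$, so $t|g|^3\le6Bt|gg'|\le C\eta_4$.
\item Suppose $U>4B$. Taking $P(y)=(y-U)^2$ gives $\varphi(B)-\varphi(B')\le C\eta_3$, where $\varphi(y)=y(U-y)^2$. On $[0,B]$ the derivative of $\varphi$ is $(U-y)(U-3y)\ge3U^2/16$. Hence $tU^2\le C\eta_3$, and $|g|\le U\le C$ finishes this case.
\end{itemize}

(d) Write $\Delta=\Delta_{ij}$ and $\Gamma=\Gamma_{ij}$. We show that $\Gamma^3t^4\le C\eta_4$, using the bound $t\Delta^3\le C\eta_4$ from (c). This is immediate if $t\le\Delta$, so let $t>\Delta$. By symmetry, let $B\ge A$. Taking $P(y)=(y-B')^2$ gives $Bt^2\le A(t+g)^2+C\eta_3$. Since $|g|\le\Delta<t\le C$, it follows that
\[
\Gamma t^2=(B-A)t^2+\Delta t^2\le C(\Delta t+\eta_3).
\]
Thus either $\Gamma t\le C\Delta$ or $\Gamma t^2\le C\eta_3$. Each implies $\Gamma^3t^4\le C\eta_4$.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t2}.}
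We first bound the eigenvalues of $Q$. Up to the factor $2\pi$, the spectral density of the full process is $(I-\widehat\omega)^{-1}\mathrm{diag}(\Lambda)(I-\widehat\omega^*)^{-1}$, where $\widehat\omega$ is the Fourier transform of $\omega$ \citep{HawkesB}. By Assumption~\ref{a3}, $\widehat\omega$ has spectral norm at most $\rho$. So the eigenvalues of this density lie in $[c,C]$ at all frequencies. Also $c\le\int\kappa_j^2\le C$ for $j\le p$, by Assumption~\ref{a2}. Plancherel's theorem now gives
\begin{equation}\label{eq:eig}
\gamma I\preceq Q\preceq CI
\end{equation}
for a constant $\gamma>0$.

The functions $f_{jk}$ and $\kappa_j$ decay exponentially, so their norms $\|\cdot\|_*$ are bounded. On $\mathcal G$, all entries of $\widehat Q-Q$ and $\widehat{\bm g}_i-\bm g_i$ are therefore at most $C\eps$ in absolute value. By \eqref{eq:b}, for all $\|\bm v\|_1\le L$,
\[
\|\widehat{\bm g}_i-\widehat Q\bm v-Q(\bm\beta_i-\bm v)\|_{(s)}\le\xi:=C(\sqrt s\,\eps+\|\bm b_i\|_2).
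\]
Let $\bm e=\widetilde{\bm\beta}_i-\bm\beta_i$, $X=\|\bm e\|_1/\sqrt s$ and $Y=\|Q\bm e\|_{(s)}$. Sparsity gives $\|\widetilde{\bm\beta}_i\|_1-\|\bm\beta_i\|_1\ge\|\bm e\|_1-2\sqrt s\|\bm e\|_2$. Comparing the objective \eqref{eq:reg} at $\widetilde{\bm\beta}_i$ and at $\bm\beta_i$, we obtain
\begin{equation}\label{eq:basic}
X+C_2Y\le2\|\bm e\|_2+2C_2\xi .
\end{equation}
Sort the entries of $\bm e$ by decreasing magnitude and cut them into groups of size $s$. The Euclidean norms of the groups sum to at most $\|\bm e\|_2+X$. Hence
\[
\gamma\|\bm e\|_2^2\le\bm e^\top Q\bm e\le Y(\|\bm e\|_2+X).
\]
So either $\|\bm e\|_2\le X/4$ or $\|\bm e\|_2\le5Y/\gamma$. With $C_2=10/\gamma$, inequality \eqref{eq:basic} gives $X\le4C_2\xi$ in both cases. This proves \eqref{eq:main1} for $\widetilde{\bm\beta}_i$.

By \eqref{eq:eta}, $\eta_4\le C\eta_2^{1/2}$. Under Assumption~\ref{a4}, parts (a)--(c) of Theorem~\ref{t1} therefore bound the error of $\bar\beta_{ij}$ by $C\eta_2^{1/2}$ on every edge. The error is zero on absent edges. Thus $\sum_{j\ne i}|\bar\beta_{ij}-\beta_{ij}|\le r_T$ for large enough $C_3$.

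If $\widehat{\bm\beta}_i=\widetilde{\bm\beta}_i$, its off-diagonal error is at most $3r_T$. Otherwise, the off-diagonal error of $\widetilde{\bm\beta}_i$ exceeds $r_T$, and the replacement reduces it to at most $r_T$. Both \eqref{eq:main1} and \eqref{eq:main2} hold in either case.\qed

\bigskip
\noindent\textbf{Proofs of Corollary~\ref{cor} and Theorem~\ref{t3}.}
On $\mathcal G$, we have $\bar\beta_{ij}=0$ whenever $\beta_{ij}=0$, so $\widehat S\subseteq S$. Summing parts (a) and (c) of Theorem~\ref{t1} over the edges in a row proves the corollary. In case (i) of Theorem~\ref{t3}, parts (a)--(c) show that the error on each edge is less than $\beta_{\min}$. In case (ii), parts (a) and (d) show the same. Hence $S\subseteq\widehat S$.\qed

\bigskip
The lower bound rests on two networks with two observed nodes each. Let $\theta=\rho/4$. For a large integer $M$, put $\delta=\theta/M$ and $w=\theta\delta/2$. Let $\kappa(t)=e^{-t}\mathbf 1(t>0)$ and $\zeta(t)=\delta\sum_{v\in\Pi}\kappa(t-v)$, where $\Pi$ is a Poisson process of rate $M$ on $[0,\infty)$. This is the input from $M$ hidden Poisson nodes of rate one. With independent copies $\zeta_1,\zeta_2$ of $\zeta$, define
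\begin{align*}
\text{Network 0:}\quad&\lambda_1=\lambda_2=1-\theta+\zeta;\\
\text{Network 1:}\quad&\lambda_1=1-\theta-w+wx_2+\zeta_1,\qquad\lambda_2=1-\theta-w+wx_1+\zeta_2 .
\end{align*}
All baselines lie in $[1/2,1]$, and all row and column sums of $\Omega$ are at most $\rho$. So Assumptions~\ref{a1}--\ref{a3} hold. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of $(N_1,N_2)$ on $[0,T]$.

\begin{Lemma}\label{lem:KL}
If $M\ge C$, then $\KL(\mathbb P_1\|\mathbb P_0)\le C(Tw^4+w^2)$.
\end{Lemma}

\begin{proof}
We expand the intensities given the observed past, path by path. Fix a recording, a time $t$, one of the two networks, and one of its hidden inputs, again denoted by $\zeta$. This input feeds $r\in\{1,2\}$ nodes. Let $\mathcal E$ be the set of their event times before $t$. For $\tau\in\mathcal E$, write the intensity of the node that fires as $\nu_\tau+\zeta(\tau)$. Then $\nu_\tau\ge1/2$ is a function of the recording.

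As a function of $\Pi$, the likelihood of the recording before $t$ is proportional to
\[
\exp\Big(-r\int_0^t\zeta\Big)\prod_{\tau\in\mathcal E}\{\nu_\tau+\zeta(\tau)\}.
\]
In Network~1 the other input appears in a separate factor and plays no role. The exponential factor tilts $\Pi$ into a Poisson process on $[0,t]$ with intensity $M\chi(v)$, where $\chi(v)=\exp\{-r\delta(1-e^{-(t-v)})\}\in[1-2\delta,1]$. Write $\E'$ for the tilted expectation. For $\mathcal U\subseteq\mathcal E$ and $u\le t$, define
\[
Z(\mathcal U)=\E'\prod_{\tau\in\mathcal U}\{\nu_\tau+\zeta(\tau)\},\qquad
\zeta_{\mathcal U}(u)=\frac1{Z(\mathcal U)}\E'\Big[\zeta(u)\prod_{\tau\in\mathcal U}\{\nu_\tau+\zeta(\tau)\}\Big].
\]
By Bayes' formula, $\zeta_{\mathcal E}(t)$ is the conditional mean of $\zeta(t)$ given the observed past. The Mecke formula gives
\begin{equation}\label{eq:mecke}
\zeta_{\mathcal U}(u)=\theta\int_0^u\chi(v)\kappa(u-v)\sum_{\mathcal V\subseteq\mathcal U}\frac{Z(\mathcal U\setminus\mathcal V)}{Z(\mathcal U)}\prod_{\tau\in\mathcal V}\{\delta\kappa(\tau-v)\}\,dv .
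\end{equation}
The ratio in \eqref{eq:mecke} is at most $2^{|\mathcal V|}$, because $\nu_\tau\ge1/2$. With $N=N_1+N_2$, put
\[
Y(v)=\int_0^T\kappa(\tau-v)\,dN(\tau),\qquad
\Xi(u)=1+x_1(u)+x_2(u)+\int_0^u\kappa(u-v)\{1+Y(v)\}^2e^{2\delta Y(v)}dv .
\]
The terms with $|\mathcal V|=l$ in the sum in \eqref{eq:mecke} total at most $\{2\delta Y(v)\}^l/l!$. Hence $\zeta_{\mathcal U}(u)=\theta(1-e^{-u})+O(\delta\Xi(u))$. Here and below, the constants in $O(\cdot)$ do not depend on the recording. It follows that, for $\tau\in\mathcal E$,
\begin{equation}\label{eq:ratio}
\frac12\le\frac{Z(\mathcal E)}{Z(\mathcal E\setminus\{\tau\})}=\nu_\tau+\zeta_{\mathcal E\setminus\{\tau\}}(\tau)=1+O\big(e^{-\tau}+\delta\Xi(\tau)\big).
\end{equation}

Now take $\mathcal U=\mathcal E$ and $u=t$ in \eqref{eq:mecke}. The empty set contributes
\[
\theta(1-e^{-t})-rw(1-e^{-t})^2+O(\delta^2).
\]
Since $\int_0^\tau\kappa(t-v)\kappa(\tau-v)\,dv=\kappa(t-\tau)(1-e^{-2\tau})/2$, equation \eqref{eq:ratio} shows that the singleton $\{\tau\}$ contributes
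\[
w\kappa(t-\tau)\big\{1+O\big(e^{-\tau}+\delta\Xi(\tau)\big)\big\}.
\]
The larger sets together contribute $O(\delta^2\Xi(t))$. Therefore
\[
\zeta_{\mathcal E}(t)=\theta(1-e^{-t})-rw+w\sum_{\tau\in\mathcal E}\kappa(t-\tau)+O(\mathcal R(t)),
\]
where
\[
\mathcal R(t)=\delta e^{-t}\{1+N([0,t])\}+\delta^2\Xi(t)+\delta^2\int_0^t\kappa(t-\tau)\Xi(\tau)\,dN(\tau).
\]
For node $k$ in Network~0, we have $r=2$ and the sum over $\mathcal E$ is $x_1(t)+x_2(t)$. In Network~1, we have $r=1$ and the sum is $x_k(t)$. Adding the observed part of the intensity, we find that the intensity of node $k$ given the observed past has the same expansion in both networks $a=0,1$:
\begin{equation}\label{eq:same}
\lambda_k^{(a)}(t)=1-\theta e^{-t}+w\{x_1(t)+x_2(t)-2\}+O(\mathcal R(t)).
\end{equation}

It remains to bound $\mathcal R$ under $\mathbb P_1$. By Lemma~\ref{lem:exp}, the counts $n_l=N([l,l+1))$ satisfy $\E e^{\vartheta n_l}\le C$, uniformly in $M$. On $[l,l+1)$ we have $x_1+x_2+Y\le C\sum_{l'}e^{-|l-l'|}n_{l'}$. By Jensen's inequality, this sum has a bounded exponential moment of some fixed order. For small $\delta$, Minkowski's inequality then shows that $\sup_{[l,l+1)}\Xi$ is bounded in $L^4$, uniformly in $l$. Splitting the last integral in $\mathcal R$ into unit intervals and applying Cauchy--Schwarz, we obtain
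\[
\|\mathcal R(t)\|_{L^2(\mathbb P_1)}\le C\{\delta(1+t)e^{-t}+\delta^2\}.
\]
The likelihood formula for point processes \citep[Chapter~VI]{Bremaud} gives
\begin{equation}\label{eq:KL}
\KL(\mathbb P_1\|\mathbb P_0)=\E_1\sum_k\int_0^T\Big(\lambda_k^{(1)}\log\frac{\lambda_k^{(1)}}{\lambda_k^{(0)}}-\lambda_k^{(1)}+\lambda_k^{(0)}\Big)\le\E_1\sum_k\int_0^T\frac{(\lambda_k^{(1)}-\lambda_k^{(0)})^2}{\lambda_k^{(0)}} .
\end{equation}
Since $\lambda_k^{(0)}\ge1/2$ and $\delta=2w/\theta$, the lemma follows from \eqref{eq:same}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{t4}.}
Suppose we have two networks with two observed nodes each, such that $\beta_{12}=0$ in the first, $\beta_{12}=w$ in the second, and
\begin{equation}\label{eq:KLsmall}
\KL(\mathbb P_1\|\mathbb P_0)\le\tfrac12\log(p/\alpha).
\end{equation}
Form $K=\lfloor p/2\rfloor\ge p/3$ disconnected components, each chosen from the two networks by an independent fair coin. Add an isolated node if $p$ is odd. The best rule for guessing all the coins treats the components separately. It succeeds with probability $(1-o/2)^K$, where $o=\int\min(d\mathbb P_0,d\mathbb P_1)$. The Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy} states that $o\ge e^{-\KL(\mathbb P_1\|\mathbb P_0)}/2$, so $o\ge\sqrt{\alpha/p}/2$. Every rule therefore fails with probability at least
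\[
1-\exp(-\sqrt{p\alpha}/12)>\alpha,
\]
where we used $p\ge2$ and $\alpha\le1/100$. An estimate with all errors below $w/2$ reveals all the coins, and so does a correct estimate of $S$. Hence each estimator fails in this sense with probability greater than $\alpha$ for some choice of the coins.

First take $\lambda_2=1$, with $\lambda_1=1$ or $\lambda_1=1+wx_2$, and no hidden nodes. Then $\bm b_i=0$, and \eqref{eq:KL} is at most $2Tw^2$. So \eqref{eq:KLsmall} holds for $w=c\eps$.

Next, for $b>0$, take Networks~0 and 1. In their stationary versions, each hidden input has variance $M\delta^2/2=w$. The conditional mean of $x_k(t)$ given the hidden nodes is a constant plus a nonnegative linear filter of these inputs, of total mass at most $1/(1-w)$. So its covariance with any hidden input is at most $w/(1-w)$ in absolute value. Different components are independent, and hence \eqref{eq:b} and \eqref{eq:eig} give $\|\bm b_i\|_2\le Cw$.

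Let $w_0=c\min(b,\eps^{1/2})$ and $M=\lceil\theta^2/(2w_0)\rceil$. For small $c$, we have $w_0/2\le w\le w_0$, the resulting networks lie in $\mathcal M(b)$, and Lemma~\ref{lem:KL} gives \eqref{eq:KLsmall}. Using whichever of the two constructions has the larger $w$ proves the first claim. The second construction with $b=\infty$ proves the second.\qed

\end{document}
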